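\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}

\begin{document}
\begin{center}
{\Large\bf How Many Moments Do Estimating Equations for a\\[4pt] Special Bilinear Time Series Model Need?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
In the bilinear model
$$Y_t=\mu+\phi Y_{t-2}+bY_{t-2}\varepsilon_{t-1}+\varepsilon_t,$$
the GARCH-type estimator of Ling, Peng and Zhu (2015) is asymptotically normal if $b\ne0$ and $E\varepsilon_t^4<\infty$. We study how far this moment condition can be weakened by estimating functions of a fixed number of consecutive observations. The process is stationary, and the errors have mean zero and a positive continuous density. The answer depends on what makes the function unbiased.
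Suppose first that $b\neq0$ and that unbiasedness follows from finitely many conditional moment restrictions of the usual kinds (powers, quantiles, and Laplace, Huber, Student or logistic scores). Then four moments are necessary: with fewer, a square integrable estimating function keeps mean zero under every other stationary value of $b$ for which its mean exists.
If any finite list of restrictions is allowed, two moments suffice, while for Student and symmetric stable errors with infinite variance the only square integrable estimating function is zero.
If independence is used in full, a bounded estimating function yields a root-$n$ asymptotically normal estimator of $b$ under a finite mean alone, even at $b=0$.
Both new estimators use a frequency at which the characteristic function of the errors satisfies a nondegeneracy condition.

\section{Introduction}

The bilinear models of Granger and Andersen (1978) add products of lagged observations and lagged errors to an ARMA equation. This paper concerns the model
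\begin{equation}\label{model}
Y_t=\mu+\phi Y_{t-2}+bY_{t-2}\varepsilon_{t-1}+\varepsilon_t,
\end{equation}
with i.i.d.\ errors of mean zero. Least squares estimation of bilinear models (Pham and Tran, 1981; Liu, 1990) has to recover the errors from the observations, and its theory rests on conditions that are hard to verify. Grahn (1995) saw that this recovery can be bypassed. Let $u_t=Y_t-\mu-\phi Y_{t-2}$, let $\cF_t=\sigma(\varepsilon_s:s\le t)$ and let $\sigma^2=E\varepsilon_t^2$. Then
\begin{equation}\label{three}
E(u_t|\cF_{t-2})=0,\qquad E(u_t^2|\cF_{t-2})=\sigma^2(1+b^2Y_{t-2}^2),\qquad E(u_tu_{t-1}|\cF_{t-2})=b\sigma^2Y_{t-2},
\end{equation}
and each identity involves only a few consecutive observations. Grahn's estimator needs $EY_t^8<\infty$. Ling, Peng and Zhu (2015) combined the first two identities in a GARCH-type maximum likelihood estimator (GMLE) and took the sign of $b$ from the third. For $b\neq0$ they proved asymptotic normality under strict stationarity and $E\varepsilon_t^4<\infty$. We know of no weaker moment condition in the literature on \eqref{model} with an unknown error law.

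In GARCH and double autoregressive models, the fourth moment is needed by the Gaussian quasi-likelihood (Hall and Yao, 2003), but not by its competitors. One replaces the restrictions on the conditional mean and variance of the errors by restrictions on a median, an absolute moment or a logistic score; see Peng and Yao (2003), Zhu and Ling (2011, 2013) and Wang et al.\ (2025). In a linear moving average, sample autocorrelations need only two moments (Anderson and Walker, 1964). One would expect either route to improve the GMLE.

We show that both routes are closed, and we find two others. Assume that the errors have a positive continuous density, and consider estimating functions of any fixed number of consecutive observations.
\begin{itemize}
\item[(i)] If $b\ne0$ and unbiasedness rests on finitely many conditional moment restrictions of the usual kinds, the fourth moment cannot be dropped (Theorem 1).
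\item[(ii)] For $b\ne0$, a trigonometric restriction lowers the requirement to two moments (Theorem 3, case A). For a class of error laws containing the Student and symmetric stable laws, no finite list of restrictions lowers it further (Theorem 2).
\item[(iii)] An identity that uses independence in full lowers it to the existence of the mean, whether or not $b=0$ (Theorem 3, case B).
\end{itemize}
The estimators in (ii) and (iii) require a suitable frequency, and any nonzero frequency is suitable for normal, Student and symmetric stable errors. The two lower bounds are statements about classes of estimating functions and are not minimax bounds.

The idea of describing all estimating functions with a given robustness property comes from panel data econometrics; see Bonhomme (2012) and Bonhomme, Dano and Graham (2025). Our proofs combine the martingale approximation of Gordin (1969) with the classical argument for the functional equation of Levi-Civita (1913). The estimators use the indicator instruments of Dom\'inguez and Lobato (2004) and the self-weighting of Ling (2005). Conditional characteristic functions have been used in fully parametric models, for example by Singleton (2001); here the error law is unknown.

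Section 2 states the results and Section 3 illustrates them. Section 4 concludes, and Section 5 contains the proofs.

\section{Lower Bounds and Asymptotic Results}

The following assumption is in force throughout.

\begin{assumption}
The errors are i.i.d.\ with mean zero and a continuous, strictly positive density $f$ on $\R$, and $E\ln|\phi+b\varepsilon_1|<0$.
\end{assumption}

Then $E|\phi+b\varepsilon_1|^\eta<1$ for some $\eta\in(0,1)$. We work with the stationary ergodic solution given by Ling, Peng and Zhu (2015),
$$Y_t=\sum_{j\ge0}(\mu+\varepsilon_{t-2j})\prod_{l=0}^{j-1}(\phi+b\varepsilon_{t-2l-1}),$$
which satisfies $E|Y_t|^\eta<\infty$. Write $P$ for the law of the error sequence and $\varphi(v)=Ee^{iv\varepsilon_1}$.

Let $\cV$ be a finite-dimensional space of real functions that are integrable against $f$ and include $1$ and $x$. Functions equal almost everywhere are identified. An integrable variable $\psi_t=\psi(Y_{t-m+1},\dots,Y_t)$ is called a \emph{$\cV$-estimating function} if $E_Q\psi_0=0$ for every law $Q$ of the error sequence, stationary or not, that has a bounded density with respect to $P$ and satisfies
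\begin{equation}\label{restr}
E_Q[\rho(\varepsilon_t)|\cF_{t-1}]=E\rho(\varepsilon_1)\qquad\text{for all }\rho\in\cV\text{ and all }t.
\end{equation}
In words, $\psi_t$ is unbiased because of the restrictions \eqref{restr} alone. The window $m$ is arbitrary, no smoothness is required, and $\psi$ may depend on the true parameters and on $f$. The scores of the GMLE are of this kind, with $\cV$ spanned by $1,x,x^2$.

An \emph{exponential polynomial} is a finite sum of terms $cx^je^{\lambda x}$ with complex $c$ and $\lambda$. We call $\cV$ \emph{ordinary} if every exponential polynomial in $\cV$ is a polynomial. Example 1 shows that the usual robust scores span ordinary spaces.

The standard theory of estimating equations assumes $E\psi_0^2<\infty$. Heavy-tailed terms can cancel in a sum, however, so we also consider the condition
\begin{equation}\label{tight}
E|\psi_0|^r<\infty\ \text{ for some }r>1,\qquad\text{and}\qquad\sum_{t=1}^n\psi_t=O_p(\sqrt n).
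\end{equation}
The second part is necessary for the estimating equation to have a root-$n$ consistent solution, as long as the averaged Jacobian is bounded in probability near the true value.

\begin{theorem}
Suppose that Assumption 1 holds, $b\ne0$ and $E\varepsilon_1^4=\infty$. Let $\cV$ be ordinary and let $\psi_t$ be a $\cV$-estimating function.

(a) Assume $E\psi_0^2<\infty$. Let $E'$ denote expectation under any model \eqref{model} that satisfies Assumption 1 with the same $\mu,\phi$, some coefficient $b'$ and some error density. If $E'|\psi_0|<\infty$, then $E'\psi_0=0$.

(b) Assume \eqref{tight}. Then there are fixed functions $z_t$ and $\Gamma_t$ of finitely many of $Y_t,Y_{t-1},\dots$ such that
$$\psi_t=z_{t-2}(Y_t-\mu-\phi Y_{t-2})+\Gamma_{t-1}-\Gamma_t\qquad\text{almost surely.}$$
\end{theorem}

\begin{remark}
Suppose that $\mu,\phi$ and $f$ are known, that $E\varepsilon_1^4=\infty$, and that a function $\psi_t(b)$ as in (a) is given for each candidate $b\neq0$. Then, whatever the true coefficient, $E\psi_t(b)=0$ at every candidate where this mean exists. Part (b) shows that cancellation does not help. Apart from two end terms, $\sum_t\psi_t$ is an instrumental variable statistic for the first identity in \eqref{three}, and that identity holds for every $b$.
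\end{remark}

\begin{theorem}
Suppose that Assumption 1 holds, $b\ne0$ and $E\varepsilon_1^2=\infty$. Suppose also that $Ee^{x\varepsilon_1}=\infty$ for all real $x\ne0$ and that $\varphi$ has no real zero. Let $\cV$ be arbitrary and let $\psi_t$ be a $\cV$-estimating function.

(a) If $E\psi_0^2<\infty$, then $\psi_0=0$ almost surely.

(b) If \eqref{tight} holds, then $\psi_t=\Gamma_{t-1}-\Gamma_t$ almost surely, where $\Gamma_t$ is a fixed function of finitely many of $Y_t,Y_{t-1},\dots$.
\end{theorem}

We now construct two estimators. True values carry a subscript $0$, complex numbers are read as pairs of real numbers, and $\omega\ne0$ is a fixed real frequency. Given $\cF_{t-2}$ we have $Y_{t-1}=S+\varepsilon_{t-1}$, where $S$ is $\cF_{t-2}$-measurable but not observed.

\medskip
\noindent{\bf Case A.} At the true parameter, $u_t-bY_{t-2}Y_{t-1}=\varepsilon_t-bY_{t-2}S$ does not involve $\varepsilon_{t-1}$. This suggests taking $\theta=(\mu,\phi,b,\tau)\in\R^3\times\mathbb C$ and
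$$g_t(\theta)=\Big(u_t,\ (u_t-\tau)\exp\{i\omega(u_t-bY_{t-2}Y_{t-1})\}\Big)^\top,\qquad \tau_0=\frac{E(\varepsilon_1e^{i\omega\varepsilon_1})}{\varphi(\omega)} .$$
In this case we assume $E\varepsilon_1^2<\infty$, $b_0\ne0$ and $\varphi(\omega)\ne0$.

\medskip
\noindent{\bf Case B.} At the true parameter, $Y_{t-1}+u_t=S+\varepsilon_t+(1+bY_{t-2})\varepsilon_{t-1}$. Its conditional characteristic function at $v$ is therefore that of $Y_{t-1}$ multiplied by $\varphi(v(1+bY_{t-2}))$. The choice $v=v_t=\omega/(1+bY_{t-2})$ turns this factor into a single unknown constant. Take $\theta=(a,b,\kappa)\in\R^2\times\mathbb C$ and
$$g_t(\theta)=(1+bY_{t-2})^3\,e^{iv_tY_{t-1}}\big\{e^{iv_t(Y_t-aY_{t-2})}-\kappa\big\},\qquad a_0=\phi_0-b_0\mu_0,\quad\kappa_0=e^{i\omega\mu_0}\varphi(\omega).$$
We set $g_t=0$ if $1+bY_{t-2}=0$; the cubic factor makes $g_t$ continuously differentiable in $\theta$. In this case we assume only that the derivative of $|\varphi|^2$ at $\omega$ is nonzero. Such an $\omega$ always exists, since $|\varphi|^2$ is differentiable and not constant.

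\medskip
In both cases put $Z_t=(Y_{t-2},Y_{t-3})$ and $w_t=(1+|Z_t|)^{-3}$, and let $\Phi$ be the standard normal law on $\R^2$. Given $Y_{-2},\dots,Y_n$, let $\hat\theta_n$ minimize
$$\int|\bar g_n(\theta,x)|^2\,d\Phi(x),\qquad \bar g_n(\theta,x)=\frac1n\sum_{t=1}^nw_tg_t(\theta)I(Z_t\le x),$$
over a compact convex set $\Theta$. Denote
\begin{gather*}
D(x)=E\Big[w_t\frac{\partial g_t(\theta_0)}{\partial\theta^\top}I(Z_t\le x)\Big],\qquad\Sigma=\int D^\top D\,d\Phi,\\
\ell_t=\Big\{\int D(x)^\top I(Z_t\le x)\,d\Phi(x)\Big\}w_tg_t(\theta_0),\qquad
\Omega=E(\ell_t\ell_t^\top+\ell_t\ell_{t-1}^\top+\ell_{t-1}\ell_t^\top).
\end{gather*}

\begin{theorem}
Suppose that Assumption 1 and the conditions of case A or case B hold, and that $\theta_0$ is an interior point of $\Theta$. Then $\Sigma$ is nonsingular and, as $n\to\infty$,

(a) $\hat\theta_n\to\theta_0$ almost surely;

(b) $\sqrt n(\hat\theta_n-\theta_0)=-\Sigma^{-1}n^{-1/2}\sum_{t=1}^n\ell_t+o_p(1)\overset{d}{\to}N(0,\Sigma^{-1}\Omega\Sigma^{-1})$;

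(c) replacing $\theta_0$ by $\hat\theta_n$ and expectations by sample means gives consistent estimators of $\Sigma$ and $\Omega$.

In case A, the components of $\ell_t$ are square integrable $\cV$-estimating functions, where $\cV$ is spanned by $1$, $x$, $\cos\omega x$, $\sin\omega x$, $x\cos\omega x$ and $x\sin\omega x$. In case B, $\ell_t$ is bounded.
\end{theorem}

\begin{remark}
The GMLE shows that the exponent 4 in Theorem 1 cannot be increased. Case A shows the same for the exponent 2 in Theorem 2, and also that Theorem 1 fails for some spaces that are not ordinary. Case B escapes Theorem 2 because it uses $E(e^{iv\varepsilon_t}|\cF_{t-1})=\varphi(v)$ for a continuum of frequencies $v$, although only one value of $\varphi$ has to be estimated.
\end{remark}

\begin{remark}
Both estimators deliver $b$ with its sign. In case B the value $b_0=0$ is an interior point and the rate remains $n^{-1/2}$. The GMLE estimates $b^2$ at that rate, and hence $b$ only at the rate $n^{-1/4}$ when $b_0=0$. On the other hand, case B estimates $\mu$ and $\phi$ only through $\phi-b\mu$, and the theory of the GMLE does not need a density.
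\end{remark}

\section{Examples}

\begin{example}
Let $\cV$ be spanned by finitely many integrable functions among $x^j$, $|x|^c$ with $c>0$, $I(x\le c)$, Huber's function, the Student scores $x/(c+x^2)$ and $x^2/(c+x^2)$ with $c>0$, and the logistic scores $\tanh(cx)$ and $x\tanh(cx)$. Any element of $\cV$ has a derivative of some order that tends to zero at both $\pm\infty$. An exponential polynomial that tends to zero at both ends vanishes identically. Hence $\cV$ is ordinary, and Theorem 1 covers any combination of these restrictions, with any instruments and any window.
\end{example}

\begin{example}
Let the errors be Student with $\nu>1$ degrees of freedom. As for any scale mixture of centred normal laws with a finite mean, $\varphi>0$ and $\varphi'(\omega)\ne0$ for all $\omega\ne0$. So every frequency is admissible in Theorem 3, and Theorem 2 applies if $\nu\le2$. The table shows whether some square integrable estimating function is informative about $b\ne0$.
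\begin{center}
\begin{tabular}{lccc}
\hline
Unbiasedness rests on & $\nu>4$ & $2<\nu\le4$ & $1<\nu\le2$\\
\hline
an ordinary $\cV$ & yes (GMLE) & no (Theorem 1) & no\\
any finite-dimensional $\cV$ & yes & yes (case A) & no (Theorem 2)\\
independence & yes & yes & yes (case B)\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
The combination of \eqref{three} that removes the squared errors, as the autocorrelation does in a linear moving average, is
$$u_t\Big\{\frac{u_{t+1}}{Y_{t-1}}-b(u_t-bY_{t-2}u_{t-1})\Big\}
=u_t\Big(\frac{\varepsilon_{t+1}}{Y_{t-1}}+b^3Y_{t-2}Y_{t-3}\varepsilon_{t-2}\Big).$$
It has a nonintegrable pole at $Y_{t-1}=0$, where $\varepsilon_t$ leaves no trace in $Y_{t+1}$. Trimming near the pole generally introduces a bias, because $Y_{t-1}$ and $u_t$ both depend on $\varepsilon_{t-1}$. Lemma 6 below shows that no longer window avoids this pole.
\end{example}

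\section{Conclusions}

For model \eqref{model} with $b\neq0$ and a positive continuous error density, the fourth moment condition of the GMLE cannot be weakened by any estimating function with a fixed window that rests on ordinary conditional moment restrictions. It can be reduced to two moments with a trigonometric restriction, and to a finite mean by using independence. The lower bounds do not cover procedures whose window or tuning constants change with $n$. We have not studied the efficiency or the finite sample behaviour of the two new estimators.

\section{Proofs}

Write $E_t=E(\cdot|\cF_t)$ and $S_t=\mu+Y_{t-1}(\phi+b\varepsilon_t)$. Then
\begin{equation}\label{rec}
Y_t=S_{t-1}+\varepsilon_t,\qquad S_t=\mu+Y_{t-1}(\phi+bY_t)-bY_{t-1}S_{t-1}.
\end{equation}
Both $X_t=(Y_t,S_t)$ and $W_t=(Y_{t-m+1},\dots,Y_t,S_t)$ are Markov chains. We assume $b\ne0$ except in Lemma 1(a) and in the proof of Theorem 3. The letter $C$ denotes a generic constant.

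\begin{lemma}
For every $m\ge1$,

(a) $(Y_1,\dots,Y_m)$ has a density that is bounded away from zero on compact sets;

(b) the law of $W_t$ is equivalent to Lebesgue measure on $\R^{m+1}$;

(c) if $1\le r'<r<\infty$, there are $C$ and $\varrho<1$ such that $\|E_0h(W_k)-Eh(W_0)\|_{r'}\le C\varrho^k\|h(W_0)\|_r$ for all $h$ and all $k\ge0$.
\end{lemma}

\begin{proof}
Given $\cF_0$, the map $(\varepsilon_1,\dots,\varepsilon_m)\mapsto(Y_1,\dots,Y_m)$ is a triangular polynomial bijection with Jacobian one. The conditional density is thus positive and continuous. By Fatou's lemma its expectation is positive and lower semicontinuous, which gives (a).

For (b), condition on $\cF_{-2}$, so that the law of $(Y_{-1},Y_0,\dots,Y_m)$ is equivalent to Lebesgue measure, and fix nonzero values of $Y_1,\dots,Y_m$. By \eqref{rec}, $S_1$ is a polynomial in $(Y_{-1},Y_0)$, quadratic in $Y_0$ with leading coefficient $-b^2Y_{-1}$. It therefore maps $\R^2$ onto $\R$. Its gradient is nonzero almost everywhere, and almost all of its values are regular. So a subset of $\R$ is null if and only if its preimage is null. Finally, $S_m$ is an affine function of $S_1$ with nonzero slope.

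For (c), let $X_0=(y,s)$. Then
$$X_2=\big(\mu+y(\phi+b\varepsilon_1)+\varepsilon_2,\ \mu+(s+\varepsilon_1)(\phi+b\varepsilon_2)\big).$$
Hence $V(y,s)=|y|^\eta+|s|^\eta$ satisfies $E_0V(X_2)\le E|\phi+b\varepsilon_1|^\eta\,V(X_0)+C$.
Now let $|y|,|s|\le R$ and $(x_1,x_2)\in J=[L,L+1]\times[\mu-1,\mu+1]$. Choose $\varepsilon_2$ so that the first coordinate of $X_2$ is $x_1$, and let $s+\varepsilon_1$ run through $[-1,1]$. If $L=L(R)$ is large, $\phi+b\varepsilon_2$ keeps its sign and has modulus at least one, so the second coordinate takes the value $x_2$. Thus $J$ is covered by the image of a fixed bounded set of errors under a uniformly Lipschitz map. It follows that $P(X_2\in B|X_0)\ge c_R\,\mathrm{Leb}(B\cap J)$ for some $c_R>0$.

By Harris' theorem (Hairer and Mattingly, 2011, Theorem 1.2), such a drift condition and minorization on the sublevel sets of $V$ imply that the law of $X_{2k}$ given $X_0$ is within $C\varrho^k\{1+V(X_0)\}$ of the stationary law in total variation. Here $EV(X_0)<\infty$, and $W_k$ is a function of $X_{k-m}$ and later errors. So, with a new $\varrho<1$, the left side in (c) is at most $CT\varrho^k$ when $|h|\le T$. If $\|h(W_0)\|_r=1$, the part of $h$ exceeding $T$ in modulus contributes at most $2T^{1-r/r'}$. Take $T=\varrho^{-k/2}$.
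\end{proof}

The next lemma is a converse central limit theorem. Results of this kind for Markov chains can be found in Chen (1999); we give a direct proof.

\begin{lemma}
Let $M_t=M(W_{t-1},\varepsilon_t)$ be real, with $E_{t-1}M_t=0$ and $E|M_t|^r<\infty$ for some $r>1$. If $\sum_{t=1}^nM_t=O_p(\sqrt n)$, then $EM_1^2<\infty$.
\end{lemma}

\begin{proof}
Choose $c>0$ such that $|E\exp(i\delta\sum_{t=1}^nM_t)|\ge1/2$ for all $n$, where $\delta=c/\sqrt n$. Put $h_0=1$ and
$$h_{j+1}(W_0)=E_0[e^{i\delta M_1}h_j(W_1)],\qquad d_j(W_0)=E_0[(e^{i\delta M_1}-1)h_j(W_1)],\qquad\bar h_j=Eh_j(W_0).$$
Then $|h_j|\le1$, $|\bar h_n|\ge1/2$ and $h_j(W_0)=1+\sum_{l=0}^{j-1}E_0d_{j-1-l}(W_l)$. By Lemma 1(c),
$$\Delta:=\sup_j\|h_j-\bar h_j\|_1\le C\sup_j\|d_j\|_r=O(\delta).$$
So $h_j-\bar h_j$ is bounded and tends to zero in probability, uniformly in $j$. Since $E_0M_1=0$,
$$\|d_j\|_r\le\delta\|M_1\{h_j(W_1)-\bar h_j\}\|_r+\|e^{i\delta M_1}-1-i\delta M_1\|_r=o(\delta)$$
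uniformly in $j$. Hence $\Delta=o(\delta)$ and $\bar h_{j+1}-\bar h_j=Ed_j=o(\delta)$.

The numbers $\|h_j\|_2^2$ decrease from 1. For some $j=j(n)<n$ we therefore have
$$E|e^{i\delta M_1}h_j(W_1)-h_{j+1}(W_0)|^2=\|h_j\|_2^2-\|h_{j+1}\|_2^2\le1/n=\delta^2/c^2 .$$
The variable inside the modulus equals $\delta\{iM_1\bar h_j+o_p(1)\}$. Also $|\bar h_j|\ge\|h_j\|_2-o(1)\ge\|h_n\|_2-o(1)\ge1/2-o(1)$. Fatou's lemma gives $EM_1^2\le4/c^2$.
\end{proof}

From now on $\cV$ is replaced by its complex span. Let $\cE$ be the space of exponential polynomials, and let $\cU$ be spanned by the translates of the elements of $\cV\cap\cE$. Then $\cU$ has a basis $\{x^je^{\lambda x}:\lambda\in\Lambda,\ 0\le j\le N_\lambda\}$ with $\Lambda$ finite. If $\cV$ is ordinary, $\Lambda=\{0\}$.

\begin{lemma}
Let $\cV$ be any finite-dimensional space of locally integrable functions. Consider a finite sum
$$K(s,x)=\sum_{j,k}c_{jk}(y)\,s^k\exp\{(\beta_j+\gamma_jy)s\},\qquad y=s+x,$$
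with locally integrable $c_{jk}$ and distinct pairs $(\beta_j,\gamma_j)\in\mathbb C^2$. Suppose that $K(s,\cdot)\in\cV$ for almost every $s$.

(a) There is a countable set $\mathcal C$, depending only on $\cV$, such that $c_{jk}=0$ whenever $\gamma_j\notin\mathcal C$.

(b) If all $\gamma_j$ are zero, then every $c_{jk}$ belongs to $\cU$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the span of the distributions $x^l\rho^{(l')}(x)$ with $\rho\in\cV$ and $l,l'\ge0$. Its dimension is countable. Let $\mathcal T$ consist of the finite sums of products of a distribution in $s$ and an element of $\mathcal M$. Then $K\in\mathcal T$. The space $\mathcal T$ is stable under multiplication by $y$ and by smooth functions of $s$, and under $L=\partial_s-\partial_x$, which differentiates in $s$ with $y$ fixed.

Fix $j$ and let $k$ be the largest index with $c_{jk}\ne0$. For large $N$,
$$(L-\beta_j-\gamma_jy)^k\prod_{l\ne j}(L-\beta_l-\gamma_ly)^NK=R(y)c_{jk}(y)\exp\{(\beta_j+\gamma_jy)s\},$$
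where $R(y)=k!\prod_{l\ne j}\{\beta_j-\beta_l+(\gamma_j-\gamma_l)y\}^N$ is a nonzero polynomial. Since $2ys=y^2+s^2-x^2$, we obtain
$$d(s+x)e^{-\gamma_jx^2/2}\in\mathcal T,\qquad d(y)=R(y)c_{jk}(y)e^{\gamma_jy^2/2}\ne0 .$$
As $\chi$ ranges over test functions, the functions $\int d(s+x)\chi(s)\,ds$ thus form a finite-dimensional subspace of $e^{\gamma_jx^2/2}\mathcal M$. This subspace is closed under differentiation. Its elements therefore solve a linear differential equation with constant coefficients, and so lie in $\cE$. It contains $d$, which is a limit of its elements. Hence $d\in\cE$ and $d(x)e^{-\gamma_jx^2/2}\in\mathcal M$. Nonzero functions of this form with different values of $\gamma_j$ are linearly independent, so only countably many values can occur. This proves (a).

In (b), $R$ is constant, so $c_{jk}\in\cE$. Remove this term from $K$, enlarge $\cV$ by the translates of $c_{jk}$, and repeat. This shows that all the $c_{jk}$ lie in $\cE$. For the original $K$ and $\cV$ we then have $K(s,\cdot)\in\cV\cap\cE$, so $\sum c_{jk}(\cdot)s^ke^{\beta_js}\in\cU$ for almost every $s$. The functions $s^ke^{\beta_js}$ are linearly independent, which gives (b).
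\end{proof}

Let $\cO_t$ be the set of variables $c(Y_{t-l},\dots,Y_t)$ with $l$ finite and $c$ locally Lebesgue integrable. We call $H$ \emph{regular at $t$} if it is a finite sum
$$H=\sum_{\lambda\in\Lambda}\sum_kc_{\lambda k}S_t^ke^{\lambda S_t},\qquad c_{\lambda k}\in\cO_t .$$
By Lemma 1(b), the observations and $S_t$ may be treated as free variables in almost sure identities. In particular the coefficients are unique. We say that $H$ is \emph{of type $\cV$ at $t$} if $H=\sum_jA_j\rho_j(\varepsilon_t)$, where $(\rho_j)$ is a real basis of $\cV$ and the $A_j$ are $\cF_{t-1}$-measurable.

\begin{lemma}
Let $H$ be integrable, regular at $t$ and of type $\cV$ at $t$. Then
\begin{align}
H&=\sum_{\lambda,\nu\in\Lambda}p_{\lambda\nu}(Y_t,S_{t-1})\exp(\nu Y_t-\lambda bY_{t-1}S_{t-1}),\label{R1}\\
E_{t-1}H&=\sum_{\lambda,\nu\in\Lambda}\bar p_{\lambda\nu}(S_{t-1})\exp\{(\nu-\lambda bY_{t-1})S_{t-1}\},\label{R2}
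\end{align}
where $p_{\lambda\nu}$ and $\bar p_{\lambda\nu}(s)=\int p_{\lambda\nu}(s+x,s)e^{\nu x}f(x)\,dx$ are polynomials with coefficients in $\cO_{t-1}$. Moreover:

(a) If $r\ge1$, $E_{t-1}|H|^r<\infty$ almost surely, and $p_{\lambda\nu}$ has a nonzero term of degree $d$ in its first argument, then $E|\varepsilon_1^de^{\nu\varepsilon_1}|^r<\infty$.

(b) If $E_{t-1}H$ is of type $\cV$ at $t-1$, then it is regular at $t-1$.
\end{lemma}

\begin{proof}
Substituting \eqref{rec} gives $H=\sum\pi_{\lambda k}S_{t-1}^k\exp(-\lambda bY_{t-1}S_{t-1})$ with $\pi_{\lambda k}\in\cO_t$. For almost all values of the observations before $t$, Lemma 3(b) applies with $s=S_{t-1}$ and $x=\varepsilon_t$. So $\pi_{\lambda k}$ belongs to $\cU$ as a function of $Y_t$. Its coordinates in the basis of $\cU$ are integrals over $Y_t\in[0,1]$ against fixed bounded functions, and hence lie in $\cO_{t-1}$. This proves \eqref{R1}.

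Put $Y_t=s+x$. As a function of $s$, the $(\lambda,\nu)$ term of \eqref{R1} is a polynomial times $\exp\{(\nu-\lambda bY_{t-1})s\}$, and these exponents are almost surely distinct. If the sum lies in the subspace $\cU\cap L^r(f)$ for almost every $s$, then by linear independence so does each term. This proves (a). The case $r=1$ allows termwise integration, which gives \eqref{R2}.

For (b), substitute \eqref{rec} for $S_{t-1}$ in \eqref{R2}, and write $y=Y_{t-1}$ and $s=S_{t-2}$. The $(\lambda,\nu)$ term becomes a polynomial in $s$, with coefficients in $\cO_{t-1}$, times
$$\exp\{(-\nu bY_{t-2}+\lambda b^2Y_{t-2}\,y)s\}.$$
If $\lambda\ne0$, then $\lambda b^2Y_{t-2}\notin\mathcal C$ almost surely. Lemma 3(a) then gives $\bar p_{\lambda\nu}=0$.
\end{proof}

Let $\cW$ be the finite-dimensional space spanned by the functions $d(y)s^k$ with $d\in\cU$ and $k\le\dim\cU$.

\begin{lemma}
Let $\psi_t$ be a $\cV$-estimating function. For every $t\le0$, $E_t\psi_0$ is of type $\cV$ and regular at $t$. For $t\le-m$, $E_t\psi_0=h_t(X_t)$ with $h_t\in\cW$.
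\end{lemma}

\begin{proof}
Let $q$ be real and bounded with $\int q\rho f=0$ for all $\rho\in\cV$. Let $B$ be real, bounded and $\cF_{t-1}$-measurable, with $|Bq|\le1/2$. The law $Q$ with density $1+Bq(\varepsilon_t)$ satisfies \eqref{restr}, as does $P$. Hence $E_{t-1}[\psi_0q(\varepsilon_t)]=0$. Choose bounded $q_j$ with $\int q_j\rho_lf=I(j=l)$. For an arbitrary bounded $q$, the preceding conclusion applies to $q-\sum_j(\int q\rho_jf)q_j$. It follows that $H=E_t\psi_0$ satisfies
\begin{equation}\label{type}
H=\sum_jE_{t-1}[Hq_j(\varepsilon_t)]\,\rho_j(\varepsilon_t),
\end{equation}
so $H$ is of type $\cV$. Lemma 1(a) shows that $\psi_0\in\cO_0$. Regularity now follows from Lemma 4(b) by backward induction.

For $t\le-m$, the Markov property gives $E_t\psi_0=h(Y_t,S_t)$. By regularity, $h$ is an exponential polynomial in its second argument, with locally integrable coefficients. For almost every $(s,y')$, the function $x\mapsto h(s+x,\mu+y'(\phi+bx))$ lies in $\cV$. It depends smoothly on $y'$ in $L^1_{\rm loc}$, so its derivatives at $y'=0$ also lie in $\cV$. That is,
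$$(\phi+bx)^kd_k(s+x)\in\cV\quad\text{for almost every }s,\qquad\text{where } d_k=\partial_2^kh(\cdot,\mu).$$
These translates of $d_k$ span a finite-dimensional space, so $d_k\in\cE$ by Lemma 3(b) applied to that space. The displayed function is then in $\cU$. Hence $d_k\in\cU$, and $d_k=0$ for $k>\dim\cU$. Taylor's formula gives $h\in\cW$.
\end{proof}

\begin{lemma}
Let the assumptions of Theorem 1 or of Theorem 2 on $b$, $f$ and $\cV$ hold. For all integers $t$, let $\Psi_t\in\cO_t$ and let $G_t$ be regular at $t$. Suppose that $H_t=\Psi_t+G_t$ is integrable and of type $\cV$ at $t$, with $E_{t-1}H_t=G_{t-1}$ and $E_{t-1}|H_t|^2<\infty$. Then there are $\alpha_t,z_t\in\cO_t$ such that $G_t=\alpha_t+z_{t-1}S_t$ and
\begin{equation}\label{key}
\Psi_t+\alpha_t=\alpha_{t-1}+z_{t-2}Y_t-z_{t-1}(\mu+\phi Y_{t-1}).
\end{equation}
Under the assumptions of Theorem 2, $H_t=G_{t-1}$ and $z_t=0$ for all $t$.
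\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{aff}
H_t=\sum_k\pi_{tk}(Y_t)S_{t-1}^k,\qquad G_{t-1}=\sum_k\pi_{tk}(S_{t-1})S_{t-1}^k,
\end{equation}
where each $\pi_{tk}$ is an affine function with coefficients in $\cO_{t-1}$. In the setting of Theorem 1, this follows from \eqref{R1} and Lemma 4(a) with $r=2$, since $\Lambda=\{0\}$ and $E\varepsilon_1^4=\infty$.

In the setting of Theorem 2, Lemma 4(a) shows that a nonzero $p_{\lambda\nu}$ has $\operatorname{Re}\nu=0$ and does not depend on its first argument. Thus $\bar p_{\lambda\nu}$ is a nonzero multiple of $p_{\lambda\nu}$. For $\lambda\ne0$, the exponents in \eqref{R2} are almost surely distinct and outside $\Lambda$. Since $G_{t-1}$ is regular, $p_{\lambda\nu}=0$ for $\lambda\ne0$. For fixed observations, $G_t$ is then a polynomial in $S_{t-1}$, and hence in $S_t$. This holds for every $t$, so \eqref{R2} also forces $p_{0\nu}=0$ for $\nu\ne0$. Therefore $H_t=p_{00}(S_{t-1})=G_{t-1}$, which is a special case of \eqref{aff}.

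In either setting, regularity now gives $H_t=\sum_jc_{tj}S_t^j$ with $c_{tj}\in\cO_t$. By \eqref{rec},
\begin{equation}\label{coef}
\pi_{tk}(Y_t)=(-bY_{t-1})^k\sum_{j\ge k}\binom jkc_{tj}\{\mu+Y_{t-1}(\phi+bY_t)\}^{j-k}.
\end{equation}
So the intercept and the slope of $\pi_{tk}$ belong to $Y_{t-1}^k\cO_{t-1}$. For $j\ge1$, \eqref{aff} shows that $c_{t-1,j}$ is the intercept of $\pi_{tj}$ plus the slope of $\pi_{t,j-1}$. Hence $c_{t-1,j}\in Y_{t-1}^{j-1}\cO_{t-1}$. Using this one period later in \eqref{coef}, we get
$$\pi_{tk}(Y_t)\in Y_t^{k-1}\cO_t,\qquad k\ge1 .$$
Since $\pi_{tk}$ is affine and $1/y$ is not locally integrable, $\pi_{tk}=0$ for $k\ge3$, and $\pi_{t2}$ has no intercept.

By \eqref{rec}, the degree of $H_t$ in $S_t$ equals its degree in $S_{t-1}$. So every $G_t$ has degree at most two in $S_t$. The cubic term of $G_{t-1}$ in \eqref{aff} must then vanish, so $\pi_{t2}=0$ and every $G_t$ has degree at most one. The quadratic term must vanish in turn, so $\pi_{t1}$ has no slope. By \eqref{coef}, $c_{t1}$ does not depend on $Y_t$ and $c_{t0}$ is affine in $Y_t$.

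Put $z_{t-1}=c_{t1}$ and $\alpha_t=c_{t0}-\Psi_t$, so that $G_t=\alpha_t+z_{t-1}S_t$. Write $c_{t0}=A+A'Y_t$ with $A,A'\in\cO_{t-1}$. The relation $E_{t-1}H_t=G_{t-1}$ reads
$$A+A'S_{t-1}+z_{t-1}(\mu+\phi Y_{t-1})=\alpha_{t-1}+z_{t-2}S_{t-1}.$$
Comparing coefficients gives \eqref{key}. Consequently
\begin{equation}\label{incr}
H_t=G_{t-1}+(z_{t-2}+bY_{t-1}z_{t-1})\varepsilon_t .
\end{equation}
In the setting of Theorem 2 the last term vanishes, so $z_{t-2}/Y_{t-1}=-bz_{t-1}\in\cO_{t-1}$. This is possible only if $z_{t-2}=0$.
\end{proof}

\begin{proof}[Proof of Theorems 1(a) and 2(a)]
Let $\Psi_0=\psi_0$ and $\Psi_t=0$ for $t\ne0$. Let $G_t=E_t\psi_0$ for $t<0$ and $G_t=0$ for $t\ge0$. By Lemma 5, Lemma 6 applies. The reverse martingale theorem and the zero--one law give $G_t\to E\psi_0=0$ in $L^1$ as $t\to-\infty$. In the setting of Theorem 2 we have $\psi_0=G_t$ for all $t<0$, so $\psi_0=0$.

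For Theorem 1(a), mark quantities in the second model by a prime. Identity \eqref{key} involves only observations and holds Lebesgue almost everywhere, so it also holds in the second model. Put $G'_t=\alpha_t+z_{t-1}S'_t$, with the same functions $\alpha_t$ and $z_t$. As in \eqref{incr},
$$\Psi_t+G'_t=G'_{t-1}+(z_{t-2}+b'Y_{t-1}z_{t-1})\varepsilon'_t .$$
Since $G'_0=0$ and $E'|\psi_0|<\infty$, integrating out $\varepsilon'_0,\varepsilon'_{-1},\dots$ in turn gives $E'_t\psi_0=G'_t$ for $t<0$. Thus $G'_t\to E'\psi_0$ as $t\to-\infty$.

For $t\le-m$, Lemma 5 gives $G_t=h_t(Y_t,S_t)$ with $h_t\in\cW$, and so $G'_t=h_t(Y_t,S'_t)$ by uniqueness of coefficients. Since $G_t\to0$ and $X_t$ has a fixed law with a density, $h_t\to0$ in the finite-dimensional space $\cW$. By stationarity, $G'_t\to0$ in probability. Hence $E'\psi_0=0$.
\end{proof}

\begin{proof}[Proof of Theorems 1(b) and 2(b)]
Let $\Psi_t=\psi_t$ and $G_t=\sum_{k\ge1}E_t\psi_{t+k}$. By Lemma 1(c), the series converges in $L^{r'}$ for $1<r'<r$, and its sum is a function of $W_t$. By Lemma 5 every term is regular, and those with $k\ge m$ are given by elements of $\cW$. So $G_t$ is regular. Property \eqref{type} is preserved under $L^1$ limits, so $H_t=\psi_t+G_t$ is of type $\cV$.

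The variables $M_t=H_t-G_{t-1}$ are martingale differences, and
$$\sum_{t=1}^nM_t=\sum_{t=1}^n\psi_t+G_n-G_0=O_p(\sqrt n).$$
Lemma 2 gives $EM_t^2<\infty$, so Lemma 6 applies. By uniqueness of coefficients, the functions defining $\alpha_t$ and $z_t$ do not depend on $t$. With $\Gamma_t=\alpha_t+z_{t-1}(\mu+\phi Y_{t-1})$, identity \eqref{key} becomes $\psi_t=z_{t-2}u_t+\Gamma_{t-1}-\Gamma_t$. In the setting of Theorem 2, $z_t=0$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
\emph{Bounds.} Let $T_t=1+|\varepsilon_t|+|\varepsilon_{t-1}|+|\varepsilon_{t-2}|$ and $B_t=w_t\sup_\Theta|\partial g_t/\partial\theta|$. We have $|Y_t|+|Y_{t-1}|\le C(1+|Z_t|)T_t$. In case A this gives $w_t\sup_\Theta|g_t|\le CT_t$ and $B_t\le CT_t^2$. In case B it gives $w_t\sup_\Theta|g_t|\le C$ and $B_t\le CT_t$. In both cases, therefore, $w_t\sup_\Theta|g_t|\in L^2$ and $B_t\in L^1$.

\emph{Identification.} Write $y=Y_{t-2}$ and $S=S_{t-2}$. We claim that, for any measurable $R$ and any real measurable $v$,
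\begin{equation}\label{claim}
E[e^{iv(y)S}R(y)|Z_t]=0\ \text{ almost surely}\quad\Longrightarrow\quad R=0\ \text{ almost everywhere}.
\end{equation}
Indeed, let $J(y,z)=E[\,|\phi_0+b_0\varepsilon_{t-2}|\;|\,Z_t=(y,z)]$. It is locally integrable by Lemma 1(a). Since $S=\mu_0+Y_{t-3}(\phi_0+b_0\varepsilon_{t-2})$, the equality $E[e^{ivS}|Z_t=(y,z)]=0$ implies $|vz|J(y,z)\ge1$. For almost every $y$, the function $J(y,\cdot)$ is locally integrable, so this inequality fails on a set of $z$ of positive measure. This proves \eqref{claim}.

We next show that $E_{t-2}g_t(\theta_0)=0$, that $E[g_t(\theta)|Z_t]=0$ only for $\theta=\theta_0$, and that the derivative of $E[g_t(\theta)|Z_t]$ at $\theta_0$ vanishes in no nonzero direction.

In case A, $E_{t-2}u_t=(\mu_0-\mu)+(\phi_0-\phi)y$, which settles all three statements for the coordinates $\mu$ and $\phi$. At $(\mu_0,\phi_0)$, the second component of $E_{t-2}g_t(\theta)$ is
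$$e^{-i\omega byS}\varphi(\omega)\big\{(\tau_0-\tau)\varphi(\xi)-ib_0y\varphi'(\xi)\big\},\qquad\xi=\omega(b_0-b)y .$$
It vanishes at $\theta_0$. If $E[g_t(\theta)|Z_t]=0$, then by \eqref{claim} and continuity the expression in braces vanishes for all $y$. Taking $y=0$ gives $\tau=\tau_0$. Then $b=b_0$, because $b_0\ne0$ and $\varphi'\not\equiv0$. The differential of the braces at $\theta_0$ is $-d\tau-i\omega b_0\sigma_0^2y^2\,db$. It vanishes for all $y$ only if $d\tau=db=0$, and \eqref{claim} applies again.

In case B, put $\chi(x)=e^{ix\mu_0}\varphi(x)$ and $v=\omega/(1+by)$. We have $Y_{t-1}=S+\varepsilon_{t-1}$ and $Y_t-a_0y=(\mu_0+\varepsilon_t)+b_0y(\mu_0+\varepsilon_{t-1})$. Also $v(1+b_0y)=\omega+(b_0-b)vy$. Therefore
$$E_{t-2}g_t(\theta)=e^{ivS}(1+by)^3\varphi(v)\big\{e^{i(a_0-a)vy}\chi(\omega+(b_0-b)vy)-\kappa\big\}.$$
This vanishes at $\theta_0$. The assumption on $\omega$ implies $\varphi(\omega)\ne0$. As $y$ ranges over a small neighbourhood of zero, $\varphi(v)\ne0$ and $x=vy$ covers a neighbourhood of zero. If $E[g_t(\theta)|Z_t]=0$, the braces vanish there by \eqref{claim}. Then $|\varphi(\omega+(b_0-b)x)|$ is constant in $x$, so $b=b_0$. It follows that $a=a_0$ and $\kappa=\kappa_0$. The differential of the braces at $\theta_0$ is
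$$-x\{i\chi(\omega)\,da+\chi'(\omega)\,db\}-d\kappa .$$
If it vanishes for all small $x$, then $d\kappa=0$ and $i\chi(\omega)\,da+\chi'(\omega)\,db=0$. Multiplying by $\overline{\chi(\omega)}$ and taking real parts gives $(|\varphi|^2)'(\omega)\,db=0$. So $db=0$, and then $da=0$.

\emph{Asymptotics.} Regard $\bar g_n(\theta,\cdot)$ as an element of $L^2(\Phi)$. By the ergodic theorem in separable Banach spaces, $\bar g_n$ and $\partial\bar g_n/\partial\theta$ converge almost surely to their expectations, uniformly on $\Theta$. The sets $\{Z_t\le x\}$ determine conditional expectations given $Z_t$. Hence $E\bar g_n(\theta,\cdot)=0$ only at $\theta_0$, and $\Sigma$ is nonsingular. This proves (a).

The terms of $\bar g_n(\theta_0,\cdot)$ are orthogonal at lags two and higher, so its norm is $O_p(n^{-1/2})$. The first-order condition and a Taylor expansion of $\bar g_n$ give
$$\{\Sigma+o_p(1)\}(\hat\theta_n-\theta_0)=-\int D(x)^\top\bar g_n(\theta_0,x)\,d\Phi(x)+o_p(n^{-1/2})=-\frac1n\sum_{t=1}^n\ell_t+o_p(n^{-1/2}).$$
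Since $E_{t-2}\ell_t=0$, the variables $\ell_t-E_{t-1}\ell_t+E_t\ell_{t+1}$ are stationary, ergodic, square integrable martingale differences. They have covariance matrix $\Omega$, and their sum differs from $\sum\ell_t$ by $O_p(1)$. The central limit theorem for such sequences (Billingsley, 1961) gives (b).

For (c), the sample version of $D$ converges in $L^2(\Phi)$. So the sample version of $\Sigma$ converges, and so does that of the matrix in braces in the definition of $\ell_t$, uniformly in $t$. Moreover,
$$\frac1n\sum_{t=1}^nw_t^2|g_t(\hat\theta_n)-g_t(\theta_0)|^2\le n|\hat\theta_n-\theta_0|^2\cdot\frac{\max_{t\le n}B_t}{n}\cdot\frac1n\sum_{t=1}^nB_t=o_p(1).$$
Thus the estimated $\ell_t$ are consistent in empirical mean square, and the ergodic theorem gives the claim for $\Omega$.

Finally, $\ell_t$ is bounded in case B by the bounds above. In case A, the components of $g_t(\theta_0)$ are $\varepsilon_t+b_0y\varepsilon_{t-1}$ and $e^{-i\omega b_0yS}(\varepsilon_t-\tau_0+b_0y\varepsilon_{t-1})e^{i\omega\varepsilon_t}$. Conditioning on $\cF_{t-1}$ and then on $\cF_{t-2}$ shows that both have conditional mean zero under every $Q$ that satisfies \eqref{restr} for the stated $\cV$.
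\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T.~W. and Walker, A.~M. (1964). On the asymptotic distribution of the autocorrelations of a sample from a linear stochastic process. \emph{Ann. Math. Statist.} 35, 1296--1303.

Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Bonhomme, S., Dano, K. and Graham, B.~S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Chen, X. (1999). Limit theorems for functionals of ergodic Markov chains with general state space. \emph{Mem. Amer. Math. Soc.} 139, no.~664.

Dom\'inguez, M.~A. and Lobato, I.~N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.

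Gordin, M.~I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.

Grahn, T. (1995). A conditional least squares approach to bilinear time series estimation. \emph{J. Time Ser. Anal.} 16, 509--529.

Granger, C.~W.~J. and Andersen, A.~P. (1978). \emph{An Introduction to Bilinear Time Series Models}. Vandenhoeck \& Ruprecht, G\"ottingen.

Hairer, M. and Mattingly, J.~C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser, Basel.

Hall, P. and Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed errors. \emph{Econometrica} 71, 285--317.

Levi-Civita, T. (1913). Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum X_i(x)Y_i(y)$. \emph{Rend. Accad. Lincei} (5) 22, 181--183.

Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. R. Stat. Soc. B} 67, 381--393.

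Ling, S., Peng, L. and Zhu, F. (2015). Inference for a special bilinear time-series model. \emph{J. Time Ser. Anal.} 36, 61--66. arXiv:1405.3029.

Liu, J. (1990). Estimation for some bilinear time series. \emph{Stochastic Models} 6, 649--665.

Peng, L. and Yao, Q. (2003). Least absolute deviations estimation for ARCH and GARCH models. \emph{Biometrika} 90, 967--975.

Pham, T.~D. and Tran, L.~T. (1981). On the first-order bilinear time series model. \emph{J. Appl. Probab.} 18, 617--627.

Singleton, K.~J. (2001). Estimation of affine asset pricing models using the empirical characteristic function. \emph{J. Econometrics} 102, 111--141.

Wang, Z., Qiao, X., Li, D. and Tong, H. (2025). On a new robust method of inference for general time series models. arXiv:2503.08655.

Zhu, K. and Ling, S. (2011). Global self-weighted and local quasi-maximum exponential likelihood estimators for ARMA--GARCH/IGARCH models. \emph{Ann. Statist.} 39, 2131--2163.

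Zhu, K. and Ling, S. (2013). Quasi-maximum exponential likelihood estimators for a double AR($p$) model. \emph{Statist. Sinica} 23, 251--270.

\endgroup
\end{document}
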